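# On the sample complexity of counterfactual inference with unobserved confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one $p$-dimensional sample from each of $n$ heterogeneous units. The samples follow pairwise exponential families with a common interaction matrix, and unobserved confounding gives each unit its own external field. Shah, Dwivedi, Shah and Wornell stated guarantees for this model that require at least $p^3/\varepsilon^4$ units for the matrix and $p^5/\varepsilon^4$ units for the fields. We show that $O(d^2\log p/\varepsilon^2)$ units suffice to estimate every field with mean squared error $\varepsilon^2+O((d\mathcal M+\log n)/p)$. Here $d$ is the row sparsity of the matrix and $\mathcal M$ is bounded by the metric entropy of the set of fields. The bound needs no eigenvalue or weak-dependence condition, extends to dense matrices with an approximation term, and is minimax optimal up to a factor $\log^2p$. For fields in a known subspace, we also obtain row-wise guarantees for the matrix with the parametric scaling $1/\varepsilon^2$. Our lower bounds reveal error floors that persist for exponentially many units. In particular, the earlier guarantee for the matrix cannot hold as stated.

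## 1 Introduction

We study how many units are needed for unit-level counterfactual inference. Consider a coaching app that sends each user a sequence of prompts and records their activity. Both depend on recorded traits such as age, and on unrecorded ones such as motivation. Each user contributes one trajectory, and we want to know how that user would have responded to different prompts.

Shah, Dwivedi, Shah and Wornell (2022), henceforth SDSW, model such data by an exponential family. Let $x=(v,a,y)\in[-1,1]^p$ collect the observed covariates, interventions and outcomes. Given its unobserved covariates, unit $i$ produces one sample $x^{(i)}\sim f_{\theta^{\star(i)},\Theta^\star}$, where

$$f_{\theta,\Theta}(x)\propto\exp(\theta^\top x+x^\top\Theta x).\tag{1}$$

The matrix $\Theta^\star$ is shared. The field $\theta^{\star(i)}$ carries the confounding and lies in a known set $\Lambda$. Together they determine the counterfactual distributions of unit $i$.

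Let $\mathcal M_\theta(r)$ be the $\ell_1$ metric entropy of $\Lambda$. Theorem 1 of SDSW assumes bounded parameters and an eigenvalue condition, and makes two assertions with confidence $1-\delta$:

- **(I)** Each row of $\Theta^\star$ is estimated to Euclidean error $\varepsilon$ when $n\gtrsim p^2\varepsilon^{-4}\big(p\log\frac{p}{\delta\varepsilon^2}+n\mathcal M_\theta(n\varepsilon^2)\big)$.
- **(II)** Each field is estimated with mean squared error of order $\varepsilon^2+\big(\mathcal M_\theta(c)+\log\frac{n\log p}{\delta}\big)/p$ when $n$ exceeds $p^5/\varepsilon^4$ times logarithmic and entropy factors.

They ask whether $1/\varepsilon^4$ can be improved to $1/\varepsilon^2$.

**Summary of contributions.** We work under the boundedness assumption of SDSW and drop their eigenvalue condition.

1. For an arbitrary $\Lambda$, we bound the error of all $n$ fields (Theorem 1). For graphs of bounded degree, we reach the accuracy in (II) with $O(\log p/\varepsilon^2)$ units.
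2. We give linear programs that estimate $\Theta^\star$ row by row (Theorem 2). Above a floor set by the leverage of the span of $\Lambda$, they need at most $p/\varepsilon^2$ units up to logarithms, even for dense matrices. The floor vanishes when sparsity times leverage is below a constant.
3. We prove nearly matching lower bounds (Theorem 3). They show that (I) is false as stated, and that (II) is false with the constants produced by its proof. The floors and the approximation term in our bounds are therefore necessary.
4. We prove an exponential inequality that controls the noise and the curvature of the pseudo-likelihood together, at any temperature (Proposition 3).

**Outline.** Section 2 reviews related work, Section 3 gives the model and estimators, and Section 4 states the results. Section 5 sketches the main proof and Section 6 lists what remains open. Full proofs are in the appendices.

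**Notation.** For a matrix $A$ with rows $A_t$, let $\|A\|_\infty=\max_t\|A_t\|_1$, $\|A\|_{2,\infty}=\max_t\|A_t\|_2$, $\|A\|_{\max}=\max_{t,u}|A_{tu}|$ and $|A|_1=\sum_{t,u}|A_{tu}|$. The Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_{\rm op}$. The matrix $A^\circ$ is $A$ with its diagonal set to zero. The matrix $A^{[d]}$ keeps the $d$ entries of largest magnitude in each row. For $u,u'\in\mathbb R^p$, let $\mathrm{MSE}(u,u')=\|u-u'\|_2^2/p$.

The positive constants $c,C$ depend only on the bounds $\alpha,\beta$ of Assumption 1 and may change between appearances. In the upper bounds, $C$ and $1/c$ are $e^{O(1+\alpha+\beta)}$.

## 2 Background and related work

**Exponential family learning.** With identical fields, sparse Markov random fields can be learned from $O(\log p)$ samples (Vuffray et al., 2016; Klivans and Meka, 2017; Shah, Shah and Wornell, 2021). From one sample, Dagan et al. (2021) estimate a structured interaction matrix when the field is known. Kandiros et al. (2021) estimate a structured field when the matrix is known up to scale. Both use the pseudo-likelihood of Besag (1975), as we do. Here both objects are unknown, and the fields are incidental parameters in the sense of Neyman and Scott (1948).

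Latent variables are known to imitate low-rank interactions. This is the Hubbard–Stratonovich identity; see Marsman et al. (2018) for its role in psychometrics. For Gaussian models, Chandrasekaran et al. (2012) separate the two under a condition on degree times incoherence. Agarwal et al. (2012) quantify a similar ambiguity in matrix decomposition. Our floors and our sparsity threshold are analogues of these for model (1).

Our row-wise estimator uses the integration by parts behind score matching (Hyvärinen, 2005; Yu et al., 2020). One of our lower bounds uses moment matching (Lepski et al., 1999), in a form inspired by the estimation of a null mean under sparse contamination (Carpentier et al., 2021; Kotekal and Gao, 2024).

**Unit-level counterfactual inference.** SDSW is the closest work, and two recent papers build on it. Paschalidis, Daskalakis and Shah (2026) allow low-rank fields and temporal dependence for binary outcomes. They assume Dobrushin's condition and an interaction matrix known up to scale. Sood and Shah (2026) estimate an unknown matrix when the fields take two values and the label sequence lies in a known class of subexponential size. Their bounds concern Frobenius and averaged errors, with sample size polynomial in the dimension. We know of no earlier guarantee for all fields, with $\Lambda$ general and $\Theta^\star$ unknown, that applies when $n<p$.

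## 3 Problem formulation and algorithm

### 3.1 Exponential family model and counterfactual distributions

The samples $x^{(i)}\sim f_{\theta^{\star(i)},\Theta^\star}$, $i\in[n]$, are independent, with densities on $[-1,1]^p$. Other symmetric intervals reduce to this one by rescaling. Under the causal assumptions of SDSW, the counterfactual distribution of unit $i$ under an intervention $\tilde a$ is the law of $y$ given $(v^{(i)},\tilde a)$ under $f_{\theta^{\star(i)},\Theta^\star}$.

**Assumption 1 (Bounded parameters).** For known $\alpha,\beta>0$, each $\theta^{\star(i)}$ lies in a known compact set $\Lambda\subseteq[-\alpha,\alpha]^p$, and
$$\Theta^\star\in\Lambda_\Theta:=\{\Theta=\Theta^\top:\ \|\Theta\|_{\max}\le\alpha,\ \|\Theta\|_\infty\le\beta\}.$$

This allows dense matrices. For $d\in[p]$, we measure the distance to row sparsity by
$$\sigma_d^2:=\frac1p\sum_t\|\Theta^\star_t-\Theta_t^{\star[d]}\|_1^2 .$$
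For the upper bounds, fix $\delta\in(0,1/2]$, assume $n\ge\log(2p/\delta)$, and set
$$\lambda_0:=\sqrt{\log(2p/\delta)/n}.$$
The tuning constants $C_0,C_1,C_2$ below are sufficiently large functions of $\alpha,\beta$.

### 3.2 Estimation by pooling, pruning and refitting

Given the other coordinates, $x_t$ has density proportional to $\exp(h_tx_t+\Theta_{tt}x_t^2)$, where $h=\theta+2\Theta^\circ x$ is the *local field*. With $\psi(h,a)=\log\int_{-1}^1e^{hs+as^2}ds$, the negative log pseudo-likelihood is
$$\ell(\theta,\Theta;x)=\sum_t\big[\psi(h_t,\Theta_{tt})-h_tx_t-\Theta_{tt}x_t^2\big].$$

1. **Pool.** Let $(\hat\theta^{(1)},\dots,\hat\theta^{(n)},\hat\Theta)$ minimize $\frac1n\sum_i\ell(\theta^{(i)},\Theta;x^{(i)})+C_0\lambda_0|\Theta|_1$ over $\Lambda^n\times\Lambda_\Theta$.
2. **Prune.** For a chosen $d\in[p]$, set $\tilde\Theta=\hat\Theta^{[d]}$. This matrix need not be symmetric.
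3. **Refit.** Let $\tilde\theta^{(i)}$ minimize $\ell(\theta,\tilde\Theta;x^{(i)})$ over $\theta\in\Lambda$.

Both objectives are convex and involve only one-dimensional integrals. The programs are convex whenever $\Lambda$ is.

### 3.3 Row-wise estimation by linear programming

Let $P$ be the orthogonal projector onto the span of $\Lambda$, and put
$$\mu:=\max_tP_{tt},\qquad \nu:=1+\|P\|_\infty\le1+\sqrt{p\mu}.$$
For a $k$-dimensional span with evenly spread leverage, $\mu\asymp k/p$ and $\nu\lesssim\sqrt k$. For fields that are constant on blocks, $\nu=2$.

Let $L_K$ be the Legendre polynomial of degree $K=2\lceil\log(2np)\rceil$, normalized by $L_K(1)=1$. Let $D(x)=(L_K'(x_t))_{t\in[p]}$ and $\lambda_1=C_1K^2\lambda_0$. Define
$$G(\Theta)=(I-P)\Big[\frac1n\sum_i\big(D(x^{(i)})-2\Theta x^{(i)}\big)x^{(i)\top}-I\Big],\qquad \mathcal F=\{\Theta\in\Lambda_\Theta:\|G(\Theta)\|_{\max}\le\lambda_1\}.$$
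The basic estimate $\Theta^{(0)}$ is any point of the polytope $\mathcal F$.

Given $d$, we refine it as follows. Let $r_j=2^{1-j}\beta$. While $r_j>C_2d\nu\lambda_1$, pick any $\Theta^{(j+1)}\in\mathcal F$ with $\|\Theta^{(j+1)}-(\Theta^{(j)})^{[d]}\|_\infty\le r_j/4$. Call the last iterate $\check\Theta$, and let $\check\theta^{(i)}$ be the result of the refitting step run with $\check\Theta$. If a program is infeasible, the output is arbitrary.

## 4 Main results

Our bounds use the following refinement of metric entropy.

**Definition 1 (Complexity).** Call $(k,N,r)$ feasible if there are $N$ affine subspaces of dimension at most $k$ such that each $\theta\in\Lambda$ is within $\ell_1$ distance $r$ of a point of $[-\alpha,\alpha]^p$ lying on one of them. Set $\mathcal M:=1+\inf(k+\log N+r)$ over feasible triples.

Taking $k=0$ gives $\mathcal M\le1+r+\mathcal M_\theta(r)$ for every $r>0$. We keep the two running examples of SDSW.

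**Example 1 (Linear combination).** $\Lambda$ is the intersection of $[-\alpha,\alpha]^p$ with a $k$-dimensional subspace. Then $\mathcal M\le1+k$.

**Example 2 (Sparse linear combination).** $\Lambda$ consists of the points of $[-\alpha,\alpha]^p$ that are $s$-sparse combinations of $k$ known vectors. Then $\mathcal M\le1+2s\log(ek/s)$.

### 4.1 Guarantee on the parameter estimates

Let $\hat h^{(i)}$ and $h^{\star(i)}$ be the local fields at $x^{(i)}$ under the pooled estimate and under the truth.

**Theorem 1 (Guarantee for an arbitrary set of fields).** Under Assumption 1, the following hold with probability at least $1-\delta$. First,
$$\frac1p\|\hat\Theta-\Theta^\star\|_F^2+\frac1n\sum_i\mathrm{MSE}(\hat h^{(i)},h^{\star(i)})\le\frac Cp\Big(\mathcal M+\sum_{t,u}\min\{\lambda_0^2,\lambda_0|\Theta^\star_{tu}|\}\Big).\tag{2}$$
Second, simultaneously for all $d\in[p]$,
$$\max_i\mathrm{MSE}(\tilde\theta^{(i)},\theta^{\star(i)})+\frac1p\sum_t\|\tilde\Theta_t-\Theta_t^\star\|_1^2\le CR_d,\tag{3}$$
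where
$$R_d:=\sigma_d^2+\frac{d^2\log(2p/\delta)}n+\frac{d\mathcal M+\log(n/\delta)}p .$$

The right side of (2) is at most $C(\mathcal M/p+\min\{\lambda_0,p\lambda_0^2\})$ for every $\Theta^\star\in\Lambda_\Theta$. So local fields can be learned on average from logarithmically many units without any sparsity. Sparsity matters only for splitting a local field into confounding and interaction.

**Corollary 1 (The two examples).** Suppose the rows of $\Theta^\star$ are $d$-sparse, $\varepsilon\in(0,1]$, and $n\ge Cd^2\log(2p/\delta)/\varepsilon^2$. With probability at least $1-\delta$,
$$\max_i\mathrm{MSE}(\tilde\theta^{(i)},\theta^{\star(i)})\le\varepsilon^2+\frac Cp\times\begin{cases}dk+\log(n/\delta)&\text{in Example 1,}\\ ds\log(ek/s)+\log(n/\delta)&\text{in Example 2.}\end{cases}$$

For comparison, Corollary 1 of SDSW asks for $p^5k/\varepsilon^6$ and $p^5s\log k/\varepsilon^6$ units, respectively.

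We next treat the row-wise norm used in (I).

**Theorem 2 (Row-wise guarantee).** Under Assumption 1, the following hold with probability at least $1-\delta$.

(a) The set $\mathcal F$ is nonempty, and
$$\|\Theta^{(0)}-\Theta^\star\|_{2,\infty}\le2\beta\sqrt\mu+C\min\{\sqrt{\nu\lambda_1},\sqrt p\,\lambda_1\}.$$

(b) If the rows of $\Theta^\star$ are $d$-sparse and $d\mu\le1/576$, then
$$\|\check\Theta-\Theta^\star\|_{2,\infty}\le C\nu\sqrt d\,\lambda_1,\qquad\max_i\mathrm{MSE}(\check\theta^{(i)},\theta^{\star(i)})\le C\Big(\nu^2d^2\lambda_1^2+\frac{\mathcal M+\log(n/\delta)}p\Big).$$

Up to logarithms, part (a) reaches any accuracy $\varepsilon\ge4\beta\sqrt\mu$ with $\min\{\nu^2/\varepsilon^4,\,p/\varepsilon^2\}$ units. Part (b) reaches every accuracy with $\nu^2d/\varepsilon^2$ units, and it removes the factor $d$ in front of $\mathcal M$. This answers the question of SDSW affirmatively in both regimes.

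### 4.2 Sharpness of the guarantees

An *instance* is a choice of $\Theta^\star$ and $n$ fields satisfying Assumption 1.

**Theorem 3 (Lower bounds).** Let $p\ge2$.

(a) Let $k\ge1$ and $d\ge C\log(np)$ be integers with $kd\le p$, and let $\sigma\in[0,1]$. Let $\Lambda$ be the intersection of $[-\alpha,\alpha]^p$ with the span of $\mathbf 1$ and the indicators of $k$ disjoint sets of size $d$. For every estimator there is an instance with $\sigma_d\le\sigma$ on which, with probability at least $1/4$,
$$\mathrm{MSE}(\hat\theta^{(1)},\theta^{\star(1)})\ge c\Big(\sigma^2+\frac{\min\{1,\,d^2\log p/n\}}{\log^2p}+\frac{dk}p\Big).$$

(b) Let $\Lambda$ be as in Example 1, with any nonzero subspace. For every estimator there is an instance on which, with probability at least $1/4$,
$$\|\hat\Theta-\Theta^\star\|_{2,\infty}\ge\frac{c\sqrt\mu}{\nu+\mu\log(2n)}.$$
If the subspace is spanned by the indicator of a set of size $d$, this instance has $d$-sparse rows. There is also an instance with $\mathbb E\|\hat\Theta-\Theta^\star\|_{2,\infty}^2\ge c\min\{n^{-1/2},p/n\}$.

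In part (a) we have $\mathcal M\le k+2$ and $\log n\lesssim d$, and the MSE of our estimate never exceeds $4\alpha^2$. Hence, at constant confidence, (3) is minimax optimal up to a factor $\log^2p$. Its first and last terms are optimal up to constants.

Part (b) and Theorem 2(a) identify the minimax squared row-wise error for every subspace. It is $\mu+\min\{n^{-1/2},p/n\}$, up to powers of $\nu$ and $\log(np)$. The sparse instance in part (b) has $d\mu=1$, so the threshold in Theorem 2(b) is sharp up to a constant.

**Relation to the earlier theorem.** Let $\lambda_{\min}(\theta)$ be the minimum over $t$ of the smallest eigenvalue of the second moment matrix of $(x_t,\,2x_tx_{-t},\,x_t^2-1/3)$ under $f_{\theta,\Theta^\star}$. SDSW assume a positive lower bound on this quantity over all values of the confounder, and they let their constants depend on it.

**Proposition 1 (The eigenvalue condition).** Let $\Theta^\star\in\Lambda_\Theta$ and $\theta,\theta'\in[-\alpha,\alpha]^p$. Then $\lambda_{\min}(\theta)\ge c/p$. If $\lambda_{\min}\ge\lambda>0$ on the segment from $\theta$ to $\theta'$, then $\|\theta-\theta'\|_2^2\le C/\lambda$.

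All instances in Theorem 3 therefore satisfy the eigenvalue condition. Fix $p$ and take $\Lambda=\{h\mathbf 1:|h|\le\alpha\}$. Assertion (I) gives an error that decays polynomially in $n$, whereas Theorem 3(b) forces an error of order at least $1/\log n$. So no estimator satisfies (I). The gap is in Appendix B of SDSW, which treats a product of $n$ covers of radius $r$ as an $\ell_1$ cover of $\Lambda^n$ of radius $r$. Its radius is $nr$.

In the proof of (II), $\lambda_{\min}$ enters only the sample size, and does so polynomially. In that form, (II) contradicts Theorem 3(a) with $d=p$ and $k=1$, which gives constant MSE for all $n\le e^{cp}$.

One could instead read (II) as a statement about dimension-free $\lambda_{\min}$. We do not refute that reading, but it leaves little room for heterogeneity. The field is affine in the confounder. If the confounder ranges over a convex set, Proposition 1 then places all fields within MSE $O(1/p)$ of each other.

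### 4.3 Guarantee on the counterfactual distributions

Let $f^{(i)}_{\tilde a}$ and $\tilde f^{(i)}_{\tilde a}$ be the laws of $y$ given $(v^{(i)},\tilde a)$ under $f_{\theta^{\star(i)},\Theta^\star}$ and $f_{\tilde\theta^{(i)},\tilde\Theta}$.

**Corollary 2.** On the event of Theorem 1, $p^{-1}\mathsf{KL}(f^{(i)}_{\tilde a}\,\|\,\tilde f^{(i)}_{\tilde a})\le C\sqrt{R_d}$ for all units $i$ and all interventions $\tilde a$.

*Proof.* The two exponents in (1) differ by at most $\|\tilde\theta^{(i)}-\theta^{\star(i)}\|_1+|\tilde\Theta-\Theta^\star|_1$. By (3) and Cauchy–Schwarz, this is at most $Cp\sqrt{R_d}$. The log-ratio of the conditional densities is at most twice as large. ∎

## 5 Proof sketch for Theorem 1

### 5.1 The population-level parameter

A candidate parameter changes the local field of a unit by $w=\omega+Ax$. Here $\omega$ is the error in the field and $A$ is twice the off-diagonal error in the matrix. Apart from diagonal terms, the loss rises by at least $c\|w\|_2^2-\langle w,g\rangle$, where $g$ is the vector of conditional residuals.

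The difficulty is that $\omega$ is fitted to the same sample and may cancel part of $Ax$. We show that this cancellation costs only $O(\mathcal M)$ per unit. Projecting out a $k$-dimensional subspace lowers $\|A\|_F^2$ by $O(k)$, and Proposition 3 turns the remainder into an exponential moment bound. These bounds multiply across units. Random rounding then gives uniformity in $A$ at a cost of $\lambda_0|A|_1$, which the penalty absorbs.

### 5.2 The unit-level parameters

A small Frobenius error is not enough to recover the fields. For example, $\mathbf 1\mathbf 1^\top/p$ has Frobenius norm one but can shift every local field by a constant. Pruning converts the Frobenius bound into a bound on row-wise $\ell_1$ errors. The refitting step is stable under such errors, so no sample splitting is needed.

## 6 Discussion

For sparse interactions, unit-level parameters can be learned from logarithmically many units. For dense interactions, even exponentially many units may not separate confounding from interaction.

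Several questions remain open. Our unit-level bounds differ by a factor $\log^2p$, and the lower bound assumes $d\gtrsim\log(np)$. The dependence on $\nu$ in the row-wise bounds may not be optimal. Theorem 2 is informative only when the span of $\Lambda$ has small leverage; otherwise we control the rows only on average. Finally, our proofs integrate by parts, so they cover continuous variables only.

---

# Appendix

**Conventions.** Consider one sample from (1) with $\|\theta\|_\infty\le\alpha$ and $\Theta\in\Lambda_\Theta$. Write $f_t$ and $\mathbb E_t$ for the density and expectation of $x_t$ given $x_{-t}$. Then $c\le f_t\le C$.

The Hessian of $\psi$ is the covariance matrix of $(s,s^2)$ under such a density. So on $\{|h|\le\alpha+2\beta,\ |a|\le\beta\}$ its entries are at most one in magnitude, and
$$\nabla^2\psi\succeq4\zeta I\tag{4}$$
for a constant $\zeta\in(0,1)$. Set $g_t=x_t-\mathbb E_tx_t$ and $b=1+4\beta$.

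For a continuous function $\chi$ with $\mathbb E_t\chi=0$, define
$$T_t\chi(x)=f_t(x_t)^{-1}\int_{x_t}^1\chi(s,x_{-t})f_t(s)\,ds .$$
Then $|T_t\chi|\le C\sup|\chi|$, and $T_t\chi$ vanishes at $x_t=\pm1$. Let $U,\varphi$ be smooth, and let $\mathbb E_U$ denote expectation under the density proportional to $f_{\theta,\Theta}e^{-U}$. Integration by parts in $x_t$ gives
$$\mathbb E_U[\chi\varphi]=\mathbb E_U\big[(T_t\chi)(\partial_t\varphi-\varphi\,\partial_tU)\big].\tag{5}$$
Put $\tau_t=T_tg_t$. Then $|\tau_t|\le C$ and $\mathbb E_t\tau_t=\mathrm{Var}(x_t\mid x_{-t})\ge4\zeta$.

Propositions 2 and 3 are stated and proved in Appendix E using only these conventions.

## A Proof of Theorem 1

For a matrix $A$, define
$$Z_i(A)=\sup\big\{\langle w,g^{(i)}\rangle-\zeta\|w\|_2^2:\ w=\theta-\theta^{\star(i)}+Ax^{(i)},\ \theta\in\Lambda\big\}.$$
Let $\mathcal A$ be the set of matrices with zero diagonal whose rows and columns have $\ell_1$ norm at most $b$. Every $A\in\mathcal A$ has $\|A\|_{\rm op}\le b$. We use three lemmas, proved in Sections A.2–A.4.

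**Lemma 1 (Uniform bound).** With probability at least $1-\delta/3$, for all $A\in\mathcal A$,
$$\frac1n\sum_iZ_i(A)\le C\mathcal M-c\|A\|_F^2+C\lambda_0|A|_1 .$$

**Lemma 2 (Pruning).** For $u,\hat u\in\mathbb R^p$, we have $\|\hat u^{[d]}-u\|_1\le\|u-u^{[d]}\|_1+3\sqrt d\,\|\hat u-u\|_2$.

**Lemma 3 (Refitting).** With probability at least $1-\delta/3$, the following holds for all $i$ and all matrices $\Theta$ with $\|\Theta\|_\infty\le\beta$. Any minimizer $\theta$ of $\ell(\cdot,\Theta;x^{(i)})$ over $\Lambda$ satisfies
$$\|\theta-\theta^{\star(i)}\|_2^2\le C\Big(\mathcal M+\log(n/\delta)+\sum_t\|\Theta_t-\Theta_t^\star\|_1^2\Big).$$

**Proof of (2).** Let $\Delta=\hat\Theta-\Theta^\star$, let $a$ be its diagonal, and let $A=2\Delta^\circ\in\mathcal A$. Put $w_i=\hat h^{(i)}-h^{\star(i)}$ and $\bar g_t=x_t^2-\mathbb E_tx_t^2$. By (4), the loss of unit $i$ at the estimate exceeds its loss at the truth by at least
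$$2\zeta\|w_i\|_2^2+2\zeta\|a\|_2^2-\langle w_i,g^{(i)}\rangle-\langle a,\bar g^{(i)}\rangle\ \ge\ \zeta\|w_i\|_2^2-Z_i(A)+2\zeta\|a\|_2^2-\langle a,\bar g^{(i)}\rangle .$$
Hoeffding's inequality gives $\|n^{-1}\sum_i\bar g^{(i)}\|_\infty\le C\lambda_0$ with probability at least $1-\delta/3$.

Average over $i$, apply Lemma 1, and use the optimality of the estimate. For $C_0$ large enough,
$$c\|\Delta\|_F^2+\frac\zeta n\sum_i\|w_i\|_2^2\le C\mathcal M+C_0\lambda_0\big(|\Delta|_1+|\Theta^\star|_1-|\hat\Theta|_1\big).$$
Entry $(t,u)$ contributes at most $2C_0\lambda_0\min\{|\Delta_{tu}|,|\Theta^\star_{tu}|\}$ to the last term. This is at most $\frac c2\Delta_{tu}^2+C\min\{\lambda_0^2,\lambda_0|\Theta_{tu}^\star|\}$. Rearranging gives (2).

**Proof of (3).** Let $s_t=\|\Theta_t^\star-\Theta_t^{\star[d]}\|_1$. Then
$$d\sum_u\min\{\lambda_0^2,\lambda_0|\Theta_{tu}^\star|\}\le d^2\lambda_0^2+d\lambda_0s_t\le2d^2\lambda_0^2+s_t^2 .$$
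Lemma 2 and (2) now give
$$\sum_t\|\tilde\Theta_t-\Theta_t^\star\|_1^2\le2p\sigma_d^2+18d\|\Delta\|_F^2\le C(p\sigma_d^2+pd^2\lambda_0^2+d\mathcal M).$$
Since $\|\tilde\Theta\|_\infty\le\beta$, Lemma 3 yields (3). None of the three events used depends on $d$. ∎

### A.1 An exponential moment for one unit

Lemmas 1 and 3 both rest on the following bound.

**Lemma 4.** There is a constant $\eta>0$ such that $\mathbb Ee^{\eta Z_i(A)}\le\exp(C\mathcal M-c\|A\|_F^2)$ for every fixed $A\in\mathcal A$.

*Proof.* Drop the index $i$. Take a feasible triple with $k+\log N+r\le\mathcal M$, and let $P_j$ project onto the direction space of the $j$th affine subspace.

Write $\theta\in\Lambda$ as $\theta'+e$, with $\theta'$ on subspace $j$, $\|e\|_1\le r$ and $\|e\|_\infty\le2\alpha$. Let $w'=w-e$. Then $\langle e,g\rangle\le2r$ and $\|w\|_2^2\ge\frac12\|w'\|_2^2-2\alpha r$.

The vector $w_j:=(I-P_j)w'$ equals $\omega_j+A_jx$, where $A_j=(I-P_j)A$ and $\omega_j$ depends only on $j$. Maximizing over the component $P_jw'$ gives
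$$Z(A)\le Cr+\max_j\Big\{\langle w_j,g\rangle-\frac\zeta2\|w_j\|_2^2+\frac{\|P_jg\|_2^2}{2\zeta}\Big\}.$$

The matrix $P_jA$ has rank at most $k$ and spectral norm at most $b$. Hence $\|A_j\|_F^2\ge\|A\|_F^2-b^2k$. Since $A$ has zero diagonal, $\sum_t|(A_j)_{tt}|$ is at most the nuclear norm of $P_jA$, and so at most $bk$. For small $\eta$, Proposition 3 therefore gives
$$\mathbb E\exp\Big\{2\eta\Big(\langle w_j,g\rangle-\frac\zeta2\|w_j\|_2^2\Big)\Big\}\le e^{Ck-c\|A\|_F^2}.$$

Let $\gamma$ be an independent standard Gaussian vector. For $0\le s\le1/(8+16\beta)$, Proposition 2 gives
$$\mathbb Ee^{s\|P_jg\|_2^2}=\mathbb Ee^{\sqrt{2s}\langle P_j\gamma,g\rangle}\le\mathbb Ee^{2s(1+2\beta)\|P_j\gamma\|_2^2}\le e^k .$$
Take $s=\eta/\zeta$, combine the last two displays by Cauchy–Schwarz, and sum over $j\le N$. ∎

### A.2 Proof of Lemma 1: Uniform bound

We combine Maurey's rounding with a weighted union bound, as in Barron et al. (2008). We round with partial permutation matrices, which preserves both the row and the column constraints.

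**Lattice points.** Let $L=\log(4p^2)$, $m=\lceil b\sqrt{n/L}\rceil$ and $u=b/m$. Both $u$ and $L/(nu)$ are at most $C\lambda_0$. Let $\mathcal N$ be the set of matrices in $\mathcal A$ with entries in $u\mathbb Z$. Then
$$\sum_{A\in\mathcal N}e^{-L|A|_1/u}\le(1+4e^{-L})^{p^2}\le e .$$
By Lemma 4, independence and Markov's inequality, with probability at least $1-\delta/3$ every $A\in\mathcal N$ satisfies
$$\eta\sum_iZ_i(A)\le n(C\mathcal M-c\|A\|_F^2)+L|A|_1/u+\log(3e/\delta).$$
Since $\log(3e/\delta)\le Cn$ and $\mathcal M\ge1$, this proves the claim on $\mathcal N$.

**Other points.** Fix the data and $A\in\mathcal A$. The matrix with entries $|A_{tv}|/b$ is doubly substochastic. By the Birkhoff–von Neumann theorem, it is the mean of a random partial permutation matrix.

Draw $m$ independent copies, give their entries the signs of $A$, and let $\bar A$ be $u$ times their sum. Then $\bar A\in\mathcal N$. With expectations over the rounding only,
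$$\mathbb E\bar A=A,\qquad\mathbb E|\bar A|_1=|A|_1,\qquad\mathbb E\|(\bar A-A)x\|_2^2\le u^2m|A|_1/b=u|A|_1$$
for all $x\in[-1,1]^p$. Expanding the square for each fixed $\theta$ shows that $Z_i(A)\le\mathbb EZ_i(\bar A)+\zeta u|A|_1$. Apply the bound on $\mathcal N$ to $\bar A$, and use $\mathbb E\|\bar A\|_F^2\ge\|A\|_F^2$. ∎

### A.3 Proof of Lemma 2: Pruning

Let $S$ and $T$ index the $d$ retained entries of $u$ and $\hat u$, and put $e=\hat u-u$. Then
$$\|\hat u^{[d]}-u\|_1=\|e_T\|_1+\|u_{S^c}\|_1+\|u_{S\setminus T}\|_1-\|u_{T\setminus S}\|_1 .$$
Since $\|\hat u_{S\setminus T}\|_1\le\|\hat u_{T\setminus S}\|_1$, the final difference is at most $\|e_{S\triangle T}\|_1\le\sqrt{2d}\,\|e\|_2$. Also $\|e_T\|_1\le\sqrt d\,\|e\|_2$. ∎

### A.4 Proof of Lemma 3: Refitting

By Lemma 4 with $A=0$, we have $\max_iZ_i(0)\le C(\mathcal M+\log(n/\delta))$ with probability at least $1-\delta/3$.

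The gradient of $\ell(\cdot,\Theta;x^{(i)})$ at $\theta^{\star(i)}$ equals $e-g^{(i)}$, where $|e_t|\le2\|\Theta_t-\Theta_t^\star\|_1$ by the entrywise bound on $\nabla^2\psi$. Let $\omega=\theta-\theta^{\star(i)}$. Optimality and (4) give $0\ge\langle e-g^{(i)},\omega\rangle+2\zeta\|\omega\|_2^2$. Hence $\zeta\|\omega\|_2^2\le Z_i(0)+\|e\|_2\|\omega\|_2$, and the claim follows. ∎

## B Proof of Theorem 2

Let $\hat\Sigma=n^{-1}\sum_ix^{(i)}x^{(i)\top}$ and $q_t=(I-P)e_t$, where $e_t$ is the $t$th basis vector. Then $\|q_t\|_2\le1$ and $\|q_t\|_1\le\nu$.

**Lemma 5 (The truth is feasible).** With probability at least $1-\delta/3$, $\Theta^\star\in\mathcal F$.

**Lemma 6 (Empirical curvature).** With probability at least $1-\delta/3$, every $a\in\mathbb R^p$ satisfies $c\|a\|_2\le(a^\top\hat\Sigma a)^{1/2}+C\lambda_0\|a\|_1$.

We work on the events of Lemmas 3, 5 and 6.

**Part (a).** Let $\Theta\in\mathcal F$ and $\Delta=\Theta-\Theta^\star$, and suppose $\|\Delta\|_\infty\le r\le2\beta$. By symmetry, $\|\Delta\|_{\rm op}\le r$. Fix $t$ and put $a=\Delta q_t$.

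Row $t$ of $G(\Theta)-G(\Theta^\star)$ is $-2a^\top\hat\Sigma$. So $\|\hat\Sigma a\|_\infty\le\lambda_1$, and therefore $a^\top\hat\Sigma a\le\lambda_1\|a\|_1$. Multiply the inequality of Lemma 6 by $\|a\|_2\le2\beta$ and use $\lambda_0\le\lambda_1$. This gives $\|a\|_2^2\le C\lambda_1\|a\|_1$.

Now $\|a\|_1\le\min\{\nu r,\sqrt p\,\|a\|_2\}$ and $\|\Delta e_t-a\|_2=\|\Delta Pe_t\|_2\le r\sqrt\mu$. Hence, for a constant $C'$,
$$\|\Delta\|_{2,\infty}\le r\sqrt\mu+C'\min\{\sqrt{\nu\lambda_1r},\sqrt p\,\lambda_1\}.\tag{6}$$
Taking $r=2\beta$ proves (a).

**Part (b).** Let $C_2\ge576C'^2$. We show by induction that $\|\Theta^{(j)}-\Theta^\star\|_\infty\le r_j$. This is clear for $j=0$. If it holds for $j$ and $r_j>C_2d\nu\lambda_1$, then Lemma 2 and (6) give
$$\|(\Theta^{(j)})^{[d]}-\Theta^\star\|_\infty\le3\sqrt{d\mu}\,r_j+3C'\sqrt{d\nu\lambda_1r_j}\le r_j/4 .$$
So $\Theta^\star$ is feasible for the next program, and $\|\Theta^{(j+1)}-\Theta^\star\|_\infty\le r_j/2=r_{j+1}$.

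At termination, $\|\check\Theta-\Theta^\star\|_\infty\le r_j\le C_2d\nu\lambda_1$. The row-wise bound follows from (6) and $\mu\le1/d$. The bound on the fields follows from Lemma 3. ∎

### B.1 Proof of Lemma 5: The truth is feasible

We use standard facts about Legendre polynomials of even degree: $L_K(\pm1)=1$; $|L_K|\le1$ and $|L_K'|\le K^2$ on $[-1,1]$; and $L_K$ is orthogonal to all polynomials of lower degree.

Fix a unit and let $s(x)=\theta^\star+2\Theta^\star x$, so that $f_t'=s_tf_t$. For $\varphi(x_t)\in\{1,x_t\}$, integration by parts gives
$$\mathbb E_t[L_K'\varphi]=\int(1-L_K)(\varphi f_t)'=\mathbb E_t[\varphi'+\varphi s_t]-\int L_K\,(\varphi f_t)' .$$
The function $(\varphi f_t)'$ is entire and bounded by $C$ on the complex disc of radius 2. On $[-1,1]$ it is therefore within $C2^{-K}$ of its Taylor polynomial of degree $K-1$. By orthogonality, the last integral is at most $C2^{-K}\le C/(np)$ in magnitude. Thus
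$$|\mathbb E_t[D_t-s_t]|\le\frac C{np},\qquad\big\|\mathbb E[(D-s)x^\top]-I\big\|_{\max}\le\frac C{np}.\tag{7}$$

Since $(I-P)\theta^{\star(i)}=0$, the entry $G(\Theta^\star)_{tv}$ is the average over units of the independent variables
$$\langle q_t,D-s\rangle x_v-(q_t)_v .$$
By (7), their means are at most $C/n$ in magnitude.

Let $\phi_u(x_u)=L_K'(x_u)-2\Theta_{uu}^\star x_u$. By (7), $D_u-s_u$ is within $C/(np)$ of $\phi_u-\mathbb E_u\phi_u$. Proposition 2, applied to multiples of $(q_t)_u\phi_u$, shows that $\langle q_t,D-s\rangle$ has sub-Gaussian norm at most $CK^2$. Multiplying by $x_v\in[-1,1]$ does not increase this norm. Hoeffding's inequality for sub-Gaussian variables and a union bound over $(t,v)$ give $\|G(\Theta^\star)\|_{\max}\le CK^2\lambda_0$ with the required probability. ∎

### B.2 Proof of Lemma 6: Empirical curvature

This is a small-ball argument in the style of Koltchinskii and Mendelson (2015). Let $\|a\|_2=1$ and $\varphi=\tanh(a^\top x)$. By (5) with $U=0$,
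$$\mathbb E[\varphi\langle a,g\rangle]=\sum_ta_t^2\,\mathbb E[\tau_t(1-\varphi^2)]\ge4\zeta-C\,\mathbb E\varphi^2 .$$
By Proposition 2, the left side is at most $C(\mathbb E\varphi^2)^{1/2}$. So $\mathbb E|a^\top x|\ge\mathbb E\varphi^2\ge c$ for every unit.

By symmetrization and contraction, the quantity
$$\sup_{\|a\|_1\le1}\Big|\frac1n\sum_i\big(|a^\top x^{(i)}|-\mathbb E|a^\top x^{(i)}|\big)\Big|$$
has mean at most $4\sqrt{2\log(2p)/n}$. By bounded differences, it is at most $C\lambda_0$ with probability at least $1-\delta/3$. The claim follows from homogeneity and $n^{-1}\sum_i|a^\top x^{(i)}|\le(a^\top\hat\Sigma a)^{1/2}$. ∎

## C Proof of Theorem 3

We use the Hubbard–Stratonovich identity and Le Cam's method in the following forms.

**Lemma 7 (Trading interaction for confounding).** Let $\Gamma\succeq0$, $x\sim f_{\theta,\Theta}$, and $\xi\mid x\sim N(2\Gamma x,2\Gamma)$. Then $x\mid\xi\sim f_{\theta+\xi,\Theta-\Gamma}$.

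*Proof.* Write $2\Gamma=BB^\top$ and $\xi=Bz$ with $z\mid x\sim N(B^\top x,I)$. The joint density of $(x,z)$ is proportional to $\exp\{(\theta+Bz)^\top x+x^\top(\Theta-\Gamma)x-\|z\|_2^2/2\}$. ∎

Applying the lemma to each unit gives two descriptions of the same data. In one, the matrix is $\Theta$ and all fields equal $\theta$. In the other, the matrix is $\Theta-\Gamma$ and the fields are $\theta+\xi^{(i)}$. We call the second the *traded prior*.

**Lemma 8 (Two priors).** Suppose priors $\pi_0,\pi_1$ give data laws within total variation distance $1/20$. Under $\pi_0$, suppose the target equals a fixed $T_0$ and the parameters are admissible with probability at least $19/20$. Under $\pi_1$, suppose that with probability at least $2/3$ the parameters are admissible and the target is at distance at least $2r$ from $T_0$. Then every estimator errs by at least $r$ with probability at least $1/4$ at some admissible parameter.

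*Proof.* Let $e$ be the supremum of the error probability over admissible parameters. Let $E$ be the event that the estimate is at distance less than $r$ from $T_0$. Then
$$19/20\le\mathbb P_0(E^c)+\mathbb P_1(E)\le2e+1/20+1/3,$$
so $e>1/4$. ∎

### C.1 Proof of part (a)

It suffices to obtain each of the three terms separately. Let $\kappa_0=\min\{1,\beta,\alpha/8\}$ and $\theta_0=\frac\alpha2\mathbf 1$.

**A common construction.** Take as blocks $S_j$ either the $k$ given sets, of size $m=d$, or the single set $[p]$, of size $m=p$. Let $S$ be their union. For $0<\kappa\le\kappa_0$, put $\Gamma=\frac\kappa m\sum_j\mathbf 1_{S_j}\mathbf 1_{S_j}^\top$. Let $\Theta$ be symmetric with $\|\Theta\|_\infty\le\kappa_0$, and apply Lemma 7 to $n$ samples from $f_{\theta_0,\Theta}$. We claim that with probability at least $17/20$,
$$\theta_0+\xi^{(i)}\in\Lambda\ \text{ for all }i,\qquad\|\xi^{(1)}\|_2^2\ge c\kappa^2|S|.\tag{8}$$

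On block $j$, the vector $\xi^{(i)}$ is constant, with value $2\kappa\bar x_j^{(i)}+\sqrt{2\kappa/m}\,\gamma_{ij}$. Here $\bar x^{(i)}_j$ is the block mean and the $\gamma_{ij}$ are independent standard Gaussians. The first term is at most $\alpha/4$ in magnitude. So the first claim fails with probability at most $2np\,e^{-\alpha^2m/64}\le1/20$.

Under $f_{\theta_0,\Theta}$, every local field is at least $\alpha/4$. Since $\partial_h\psi(0,\cdot)=0$, (4) gives $\mathbb E_tx_t\ge\zeta\alpha$. By Proposition 2, the mean of $x^{(1)}$ over $S$ is at least $\zeta\alpha/2$, except with probability $e^{-c|S|}\le1/20$.

Given such an $x^{(1)}$, the mean of $\xi^{(1)}$ over $S$ is Gaussian with expectation at least $\kappa\zeta\alpha$. Any Gaussian $Y$ with positive mean satisfies $\mathbb P(|Y|\le\mathbb EY/20)\le1/20$, whatever its variance. This follows by bounding its density on that interval and using $\sup_ss\,e^{-s^2/2}/\sqrt{2\pi}<1/4$. Cauchy–Schwarz now gives the second claim in (8).

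**The term $dk/p$.** Use the $k$ blocks with $\kappa=\kappa_0$ and $\Theta=\Gamma$. Let $\pi_0$ be the point mass with matrix $\Gamma$ and all fields $\theta_0$. Let $\pi_1$ be the traded prior, whose matrix is $0$. Both matrices have $d$-sparse rows, and the data laws coincide. Apply (8) and Lemma 8.

**The term $\sigma^2$.** For $\sigma>0$, repeat this argument with the single block and $\kappa=\sigma\kappa_0$. Since $\|\Gamma\|_\infty\le\sigma$, both matrices have $\sigma_d\le\sigma$.

**The remaining term.** Put
$$J=\lceil\log(20p^2)\rceil,\quad R=\min\Big\{\frac18,\sqrt{\frac Jn}\Big\},\quad w=\min\Big\{e^{-10}R,\frac{\kappa_0}{2d}\Big\},\quad u=\frac{dw}{8Jp}.$$

*Step 1: matching moments.* Let $q$ be a polynomial of degree at most $J$, and let $\|q\|$ be its supremum norm on $[-w,w]$. Bernstein's inequality states that $|q'(s)|\le J\|q\|/\sqrt{w^2-s^2}$. Since $u\le w/2$, it gives $|q(u)-q(0)|\le2Ju\|q\|/w$.

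By the Hahn–Banach and Riesz theorems, there is a signed measure $m_+-m_-$ on $[-w,w]$, of total mass at most $2Ju/w$, that integrates every such $q$ to $q(u)-q(0)$. Taking $q=1$ shows that $m_+$ and $m_-$ have the same mass $\rho\le d/(8p)$. The probability measures
$$\nu_0=\frac{\delta_0+m_+}{1+\rho},\qquad\nu_1=\frac{\delta_u+m_-}{1+\rho}$$
therefore have the same first $J$ moments.

For $j\in\{0,1\}$, let $\Theta^j$ be symmetric, with diagonal entries $u$ and independent entries of law $\nu_j$ above the diagonal. Give every unit the field $\theta_0$.

*Step 2: the two data laws are close.* We change the law of one entry $(t,v)$ at a time. Fix all other entries and an event $E$. Let $\varphi(s)$ be the probability of $E$ when this entry equals $s$.

Write $\mathbb E_0$ for expectation at $s=0$. Put $Y=2(x_tx_v-\mathbb E_0x_tx_v)$ and $H(s)=\mathbb E_0e^{sY}$. Then
$$\varphi(s)=H(s)^{-n}\,\mathbb E_0\big[\mathbf 1_E\,e^{s\sum_iY^{(i)}}\big].$$
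We have $|Y|\le4$, $\mathbb E_0Y=0$ and $\mathbb E_0Y^2\le4$. So $|H(s)-1|\le4R^2\le1/16$ for complex $|s|\le R$. Thus $\varphi$ is analytic on this disc, where
$$|\varphi(s)|\le\Big(\frac{H(\operatorname{Re}s)}{|H(s)|}\Big)^n\le e^{9nR^2}\le e^{9J}.$$

By Cauchy's estimates, on $[-w,w]$ the function $\varphi$ is within $2e^{9J-10(J+1)}\le e^{-J}$ of a polynomial of degree $J$. Replacing $\nu_0$ by $\nu_1$ in this entry therefore changes the probability of $E$ by at most $2e^{-J}$. Summing over the entries bounds the total variation distance by $p^2e^{-J}\le1/20$.

*Step 3: trading away the dense part.* Let $\pi_0$ be the prior with matrix $\Theta^0$. Let $\pi_1$ be obtained by drawing $\Theta^1$ and trading $\Gamma=u\mathbf 1\mathbf 1^\top$. This is the single-block construction with $\kappa=pu=dw/(8J)$, and it does not change the data law.

A $\mathrm{Binomial}(p,d/(8p))$ variable is at least $d$ with probability at most $(e/8)^d$. So, with probability at least $19/20$, each row of $\Theta^0$ has at most $d-1$ nonzero off-diagonal entries. The same holds for $\Theta^1-\Gamma$.

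On these events, the matrices $\Theta^0$, $\Theta^1$ and $\Theta^1-\Gamma$ have $\|\cdot\|_\infty\le2dw\le\kappa_0$. In particular, $\Theta^0$ and $\Theta^1-\Gamma$ lie in $\Lambda_\Theta$ and have $d$-sparse rows. Together with (8), this verifies the hypotheses of Lemma 8. The resulting lower bound on the MSE is
$$c\kappa^2\ge c\min\Big\{\frac{d^2}{nJ},\frac1{J^2}\Big\},$$
which is the remaining term. ∎

### C.2 Proof of part (b)

Choose $t$ with $P_{tt}=\mu$ and put $v=Pe_t$. Then $\|v\|_2^2=\|v\|_\infty=v_t=\mu$ and $\|v\|_1\le\nu$. Let $\Gamma=\kappa vv^\top/\mu$ with $\kappa=c/(\nu+\mu\log(2n))$. Then $\|\Gamma\|_\infty\le\kappa\nu$ and $\|\Gamma_t\|_2=\kappa\sqrt\mu$.

Let $\pi_0$ have matrix $\Gamma$ and zero fields. The traded prior has matrix $0$ and fields
$$\xi^{(i)}=\big(2\kappa v^\top x^{(i)}/\mu+\sqrt{2\kappa/\mu}\,\gamma_i\big)v,\qquad\|\xi^{(i)}\|_\infty\le2\kappa\nu+\sqrt{2\kappa\mu}\,|\gamma_i|,$$
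where the $\gamma_i$ are standard Gaussians. For small $c$, we have $\Gamma\in\Lambda_\Theta$, and all these fields lie in $\Lambda$ with probability at least $2/3$. Lemma 8 gives the first bound. If the subspace is spanned by the indicator of a set of size $d$, then both $\Gamma$ and $0$ have $d$-sparse rows.

For the last claim, take zero fields, $m=\min\{p-1,\lceil\sqrt n\rceil\}$ and $u=\min\{1,\alpha,\beta\}/(8\sqrt n)$. Let $\Theta_{1j}=\Theta_{j1}=\pm u$ for $2\le j\le m+1$, with all other entries zero. These $2^m$ matrices lie in $\Lambda_\Theta$.

Flipping one sign changes the exponent by $\pm4ux_1x_j$. The two data laws therefore have Kullback–Leibler divergence at most $8nu^2\le1/8$. By Assouad's lemma, the expected squared error in the first row is at least $cmu^2$ for one of these matrices. ∎

## D Proof of Proposition 1

By (5), $\mathrm{Cov}(a^\top x,\langle a,g\rangle)=\sum_ta_t^2\,\mathbb E\tau_t\ge4\zeta\|a\|_2^2$. Cauchy–Schwarz and Proposition 2 then give
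$$\mathrm{Var}(a^\top x)\ge c\|a\|_2^2.\tag{9}$$

For a test vector $(u_0,u,u_2)$, put $Y=u_0+2u^\top x_{-t}$. The quadratic form that defines $\lambda_{\min}$ is $\mathbb E(Yx_t+u_2(x_t^2-1/3))^2$. Conditioning on $x_{-t}$ and using (4), it is at least $4\zeta(\mathbb EY^2+u_2^2)$. By (9), $\mathbb EY^2\ge c\|u\|_2^2$. Also $u_0^2\le2\mathbb EY^2+8p\|u\|_2^2$. These bounds give $\lambda_{\min}\ge c/p$.

For the second claim, let $\omega=\theta'-\theta\ne0$, and let $m(s)$ be the mean of $\omega^\top x$ under the field $\theta+s\omega$. By (9), $m'(s)=\mathrm{Var}(\omega^\top x)\ge c\|\omega\|_2^2$. The test vector $(-m(s),\omega_{-1}/2,0)$ with $t=1$ gives
$$\lambda m(s)^2\le2m'(s)+2\omega_1^2\le Cm'(s).$$
Hence $m'\ge c(\|\omega\|_2^2+\lambda m^2)$, and
$$c\le\int_0^1\frac{m'(s)\,ds}{\|\omega\|_2^2+\lambda m(s)^2}\le\frac\pi{\sqrt\lambda\,\|\omega\|_2}.\qquad∎$$

## E Supporting concentration results

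The first result applies the exchangeable-pair method of Chatterjee (2007).

**Proposition 2 (Conditionally centered sums).** Let $\phi_t:[-1,1]\to[-B_t,B_t]$ be measurable, and let $F=\sum_t(\phi_t(x_t)-\mathbb E_t\phi_t)$. Then $\mathbb Ee^F\le\exp\big((1+2\beta)\sum_tB_t^2\big)$. In particular, $\mathbb Ee^{\langle a,g\rangle}\le e^{(1+2\beta)\|a\|_2^2}$ for all $a\in\mathbb R^p$.

*Proof.* The derivative of $\mathbb E_u\phi_u$ in the local field $h_u$ is a covariance of magnitude at most $B_u$. So changing $x_t$ changes $F$ by at most $o_t=2B_t+4\sum_{u\ne t}|\Theta_{ut}|B_u$.

Let $x'$ be $x$ with coordinate $t$ resampled from $f_t$. For $s\ge0$, exchangeability and the inequality $|e^y-e^{y'}|\le|y-y'|(e^y+e^{y'})/2$ give
$$\mathbb E\big[(\phi_t-\mathbb E_t\phi_t)e^{sF}\big]=\tfrac12\mathbb E\big[(\phi_t(x_t)-\phi_t(x_t'))(e^{sF(x)}-e^{sF(x')})\big]\le sB_to_t\,\mathbb Ee^{sF}.$$
Summing over $t$ yields $\frac d{ds}\log\mathbb Ee^{sF}\le s(2+4\beta)\sum_tB_t^2$. Integrate over $s\in[0,1]$. ∎

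**Proposition 3 (Joint control of noise and curvature).** There is a constant $\eta_0>0$ with the following property. Let $\omega\in\mathbb R^p$, let $\|A\|_{\rm op}\le b$, and put $w=\omega+Ax$. For $0\le\eta\le\eta_0$,
$$\log\mathbb E\exp\Big\{\eta\Big(\langle w,g\rangle-\frac\zeta2\|w\|_2^2\Big)\Big\}\le\eta\Big(C\sum_t|A_{tt}|-c\|A\|_F^2\Big).$$

*Proof.* Let $W=\frac\zeta2\|w\|_2^2-\langle w,g\rangle$ and $U=sW$, with $0\le s\le\eta_0$. Since $\frac d{ds}\log\mathbb Ee^{-sW}=-\mathbb E_UW$, it suffices to bound $\mathbb E_UW$ from below. Write
$$F=\|A\|_F,\qquad V^2=\mathbb E_U\|w\|_2^2,\qquad N^2=\mathbb E_U\|\nabla U\|_2^2 .$$
The Jacobian of $g$ is $J=I-2\,\mathrm{diag}\big(\mathrm{Var}(x_t\mid x_{-t})\big)\Theta^\circ$. Hence $\|J\|_{\rm op}\le1+2\beta$.

*Step 1: linear images of $g$.* Let $B\in\{A,A^\top\}$ and $S=B^\top B$. Apply (5) with $\chi=g_t$ and $\varphi=(Sg)_t$, and sum over $t$:
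$$\mathbb E_U\|Bg\|_2^2=\mathbb E_U\operatorname{tr}\big(SJ\,\mathrm{diag}(\tau)\big)-\mathbb E_U\sum_t\tau_t(Sg)_t\,\partial_tU\le CF^2+CN(\mathbb E_U\|Bg\|_2^2)^{1/2}.$$
The trace bound uses $S\succeq0$ and $\operatorname{tr}S=F^2$. It follows that
$$(\mathbb E_U\|Bg\|_2^2)^{1/2}\le C(F+N).\tag{10}$$

*Step 2: the tilt is small.* We have $\nabla W=\zeta A^\top w-A^\top g-J^\top w$. By (10), $N\le Cs(V+F+N)$. For small $\eta_0$, this gives
$$N\le Cs(V+F).\tag{11}$$

*Step 3: curvature survives the tilt.* Let $a_t=(A^\top A)_{tt}$, so that $\sum_ta_t=F^2$ and $\|a\|_2\le bF$. By (5) with $\chi=g_t$ and $\varphi=(A^\top w)_t$,
$$\mathbb E_U\langle w,Ag\rangle\ge\sum_ta_t\,\mathbb E_U\tau_t-CVN .$$
By (5) with $\chi=\tau_t-\mathbb E_t\tau_t$ and $\varphi=1$,
$$\sum_ta_t\,\mathbb E_U\tau_t\ge4\zeta F^2-C\,\mathbb E_U\sum_ta_t|\partial_tU|\ge4\zeta F^2-CFN .$$
On the other hand, (10) gives $\mathbb E_U\langle w,Ag\rangle\le CV(F+N)$. Combining these bounds with (11),
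$$4\zeta F^2\le CVF+Cs(V+F)^2 .$$
For small $\eta_0$ this forces $F\le CV$. Then (11) gives $N\le CsV$.

*Step 4: the noise term.* By (5) with $\chi=g_t$ and $\varphi=w_t$,
$$\mathbb E_U\langle w,g\rangle=\mathbb E_U\sum_t\tau_t(A_{tt}-w_t\,\partial_tU)\le C\sum_t|A_{tt}|+CsV^2 .$$
Therefore, for small $\eta_0$,
$$\mathbb E_UW\ge(\zeta/2-Cs)V^2-C\sum_t|A_{tt}|\ge cF^2-C\sum_t|A_{tt}| .$$
Integrating over $s\in[0,\eta]$ completes the proof. ∎
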